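# Causal strength: uniqueness, heredity and the price of monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing, Balduzzi, Grosse-Wentrup and Schölkopf quantify a set of arrows in a causal DAG by the relative entropy incurred when the arrows are cut. Their main result states that this measure satisfies five postulates. We prove a converse. If strength is also required to average over independent randomizations, their postulates determine the strength of every arrow, and the versions of the postulates for sets determine the entire measure.

We also show that one of the five postulates, heredity, does not hold for this measure in general. We identify exactly the parent distributions for which heredity and monotonicity hold, and we compute the best constant comparing the measure with conditional mutual information.

Finally, we construct measures that agree with it on single arrows, satisfy all six postulates, dominate conditional mutual information and are monotone for every distribution. In the worst case, any such measure exceeds the mutual information between $d$ independent causes and their effect by a factor exponential in $d$. The optimal base is exactly $(1+\sqrt2)/2$.

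## 1. Introduction

A causal directed acyclic graph (DAG) says which variables act on which, but it does not say which arrows matter most. Janzing et al. [6] approached this question by listing postulates and proposing a measure to meet them. We ask how far postulates of this kind determine the measure, and which of them can hold together.

We use the setting of [6]. A *causal model* consists of a finite DAG, variables with finite ranges, and a conditional distribution for each node given its parents. The conditionals are specified for all parent values, including those of probability zero. Logarithms are natural.

For a node $Y$, let $\mu$ be the joint distribution of its parents $PA_Y$, and let $K=(K_y)_y$ with $K_y(pa_Y)=P(y|pa_Y)$. For a set $S$ of arrows into $Y$, write $X_S$ for their sources and $X_{\bar S}$ for the other parents. Let $\pi_S$ be the product of the marginals of the sources. For a function $w$ of the parents, put
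$$A_Sw(x_{\bar S})=\sum_{x_S}\pi_S(x_S)\,w(x_S,x_{\bar S}).$$
The *causal strength* and the *observed influence* of [6] are
$$\mathfrak C_S=\mathbb E\,D(K\|A_SK),\qquad \mathfrak O_S=I(X_S;Y|X_{\bar S}),$$
where $D$ is relative entropy and the expectation is under $\mu$. For arrows with several targets, both quantities are sums over the targets.

The main result of [6] is that $\mathfrak C$ satisfies postulates P0–P4, recalled in Section 2. It rests on Theorems 2 and 5 of that paper. These assert that $\mathfrak C_S\ge\mathfrak O_S$ and, for $S\subseteq T$, that $\mathfrak C_T=0$ implies $\mathfrak C_S=0$, with $\mathfrak C_S\le\mathfrak C_T$ under an independence assumption. We improve this result in three ways.

1. *Uniqueness.* With one more postulate, which $\mathfrak C$ satisfies, we turn it into a characterization of $\mathfrak C$ (Theorem 2). No continuity is assumed.
2. *Sharp inequalities.* For every $\mu$, we find the least $\kappa$ with $\mathfrak C_S\le\kappa\,\mathfrak O_S$ (Theorem 4). The asserted implication from $\mathfrak C_T=0$ to $\mathfrak C_S=0$ is false in general (Example 2). We give necessary and sufficient conditions for it and for monotonicity (Theorem 5).
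3. *Monotonicity for all distributions.* We construct measures that satisfy P0–P4 and the new postulate and are always monotone (Theorem 6). We determine the exact exponential cost of this property (Theorem 7).

### 1.1. Related work

*Information flow:* On single arrows, $\mathfrak C$ coincides with the measure of Ay and Krakauer [2], which is therefore characterized here as well. Other information-theoretic measures use interventions on nodes [3, 11], the information that a channel actually reads [1], or the noise variables [7]. They define different quantities, and we know of no earlier uniqueness theorem for $\mathfrak C$.

*Axioms and impossibility:* Sprenger [12] proves representation theorems for measures of difference-making. Wang and Wang [13] show that certain criteria cannot be met by a continuous function of the observed distribution when Markov boundaries are not unique. Our measures may also use the conditionals at unobserved parent values, so that obstruction does not apply. The failure of monotonicity for $\mathfrak C$ was noticed by Steudel [6, Example 3]. The failure of heredity appears to be new.

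*Methods:* Linearity under mixtures is a familiar axiom for entropy [4]. The uniqueness proof uses a supporting-hyperplane argument, as in the theory of proper scoring rules [10]. The proof of Theorem 7(b) borrows two ideas from harmonic analysis: iterating one-dimensional maximal operators [8], and using medians in place of means (see, e.g., [9]).

## 2. Postulates for causal strength

A *measure* $C$ assigns a number $C_S\in[0,\infty)$ to every set $S$ of arrows with a common target, in every causal model. We require $C_\emptyset=0$ and invariance under renaming nodes and values. Sets with several targets are treated by summation, as for $\mathfrak C$. From now on, $S$ and $T$ therefore consist of arrows into a single node $Y$.

A *star* is a model whose DAG consists only of arrows $X_1\to Y,\dots,X_d\to Y$. Its sources are independent.

**P0.** *Causal Markov condition:* If $C_S=0$, the distribution remains Markovian when $S$ is deleted from the DAG.

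**P1.** *Mutual information:* For the DAG $X\to Y$, we have $C_{X\to Y}=I(X;Y)$.

**P2.** *Locality:* $C_S$ is determined by $\mu$ and $K$.

**P3.** *Quantitative Markov condition:* $C_S\ge\mathfrak O_S$ when $S$ is a single arrow.

**P4.** *Heredity:* If $S\subseteq T$ and $C_T=0$, then $C_S=0$.

**P5.** *Randomization:* Let $U$ be a root node that is not a source of $S$ and is independent of each source of $S$. Then
$$C_S=\sum_uP(u)\,C_S^{\,u},$$
where $C^u_S$ is computed in the model obtained by setting $U$ to $u$ and deleting this node.

Postulates P0–P4 are those of [6], with locality stated for sets as in [6, Theorem 5(b)]. We also use three stronger versions.

**P1⁺.** In a star, the set of all arrows has strength $I(X_1,\dots,X_d;Y)$.

**P3⁺.** $C_S\ge\mathfrak O_S$ for every $S$.

**P4⁺.** *Monotonicity:* If $S\subseteq T$, then $C_S\le C_T$.

It is shown in [6, Section 4.3] that P3⁺ implies P0.

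To motivate P5, suppose that a coin selects one of two experimental protocols, and that each source has the same distribution under both. The postulate says that the strength in the whole experiment is the mean of the strengths under the two protocols. It mentions neither relative entropy nor the cutting of arrows. The independence condition is needed: in a chain $U\to X\to Y$ of copy operations, fixing $U$ leaves nothing to transmit.

There is a simple way to verify P5. Say that $C$ has *pointwise form* if $C_S=\mathbb E\,g(X_S,X_{\bar S})$, where $g(x,z)$ is computed by a fixed rule from $x$, the marginals of the sources and the channel $K(\cdot,z)$. Such a measure satisfies P2. It also satisfies P5, because setting the root $U$ is the same as conditioning on it, and this leaves the marginals of the sources unchanged. In particular, $\mathfrak C$ satisfies P5.

We will repeatedly use
$$\phi(a,b)=a\log(a/b)-a+b\ \ge 0,$$
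with $\phi(0,b)=b$, and $\phi(a,0)=\infty$ for $a>0$. For nonnegative functions $R_y(x_{\bar S})$, expanding the logarithm gives the standard identity
$$\sum_y\mathbb E\,\phi(K_y,R_y)=\mathfrak O_S+\sum_y\mathbb E\,\phi\big(P(y|X_{\bar S}),R_y\big).\tag{1}$$
For $R=A_SK$, the left side is $\mathfrak C_S$, and (1) is [6, Theorem 2].

## 3. Problems of known definitions

### 3.1. Conditional mutual information

The measure $\mathfrak O$ is rejected in [6] because it vanishes whenever another parent duplicates the source. Yet it satisfies P0–P4 and all three stronger versions, so these postulates cannot single out $\mathfrak C$. Postulate P5 separates the two measures.

**Example 1 (Conditional mutual information violates P5).** Let $X$ and $U$ be independent fair bits, let $Z=X\oplus U$, and let $Y=X\oplus Z$. Then $I(X;Y|Z)=\log2$. Once $U$ is fixed, $Z$ determines $X$, and the conditional mutual information is zero.

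### 3.2. Cutting several arrows

**Example 2 (Causal strength violates P4).** Let $X_1$ be a fair bit and let $X_2$ be a copy of $X_1$ with error probability $\varepsilon$. Let $Y$ be binary with
$$P(Y=1|x_1,x_2)=\tfrac12(1+x_1-x_2).$$
Take $S=\{X_1\to Y\}$ and $T=\{X_1\to Y,X_2\to Y\}$. Then $A_TK_1=\frac12$ and $A_SK_1=\frac34-\frac12x_2$, so
$$\mathfrak C_T=\varepsilon\log2,\qquad \mathfrak C_S=\frac{1+\varepsilon}2\log\frac43.$$
For $\varepsilon=0$, this contradicts P4 and [6, Theorem 5(d)]. Letting $\varepsilon\downarrow0$ shows that $\mathfrak C_S/\mathfrak C_T$ is unbounded even for strictly positive $\mu$.

The argument in [6, Appendix A.3] derives an identity on the support of $\mu$ and then sums it over all values of one parent. This is valid for strictly positive $\mu$. However, zeros are expressly admitted in that paper and occur in several of its examples.

## 4. Characterizing the strength of causal arrows

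### 4.1. Uniqueness

We first translate P5 into a property of the dependence on $\mu$.

**Lemma 1 (Mixtures of parent distributions).** *Let $C$ satisfy P2 and P5. Fix $S$, $K$ and the marginal of each source, and let $\Gamma$ be the convex set of parent distributions with these marginals. Then $C_S$ is an affine function on $\Gamma$. Its value at $\pi_S\otimes\delta_z$ is the strength of all arrows in the star with input distribution $\pi_S$ and conditional $K(\cdot,z)$.*

*Proof.* Every $\nu\in\Gamma$ can be generated by a complete DAG on the parents, so P2 makes $C_S$ a function on $\Gamma$. Given $\nu_0,\nu_1\in\Gamma$, add a binary root $U$ pointing to all parents of $Y$, and let the parents have distribution $\nu_u$ when $U=u$. Then $U$ is independent of each source. Its distribution is arbitrary, so P5 shows that $C_S$ is affine.

The distribution $\pi_S\otimes\delta_z$ is generated by a model in which all parents are roots. Those in $X_{\bar S}$ are constant and can be removed one at a time by P5. ∎

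**Theorem 2 (The postulates determine causal strength).**

*(a) Every measure satisfying P1, P2, P3 and P5 equals $\mathfrak C$ on single arrows.*

*(b) $\mathfrak C$ is the only measure satisfying P1⁺, P2, P3⁺ and P5.*

*Proof.* The measure $\mathfrak C$ satisfies P1⁺ by definition, P3⁺ by (1), and P2 and P5 because it has pointwise form.

Let $C$ satisfy the assumptions of (a) or (b). Fix a model and a set $S$, which is a single arrow in case (a). By Lemma 1, $\Delta=C_S-\mathfrak C_S$ is affine on $\Gamma$. By P1 or P1⁺, it vanishes at every $\pi_S\otimes\delta_z$. Hence it vanishes at $\nu_0=\pi_S\otimes P(X_{\bar S})$.

The support of $\mu$ lies in that of $\nu_0$. There is therefore an $\varepsilon>0$ such that
$$\nu_t=(1-t)\nu_0+t\mu\in\Gamma\qquad\text{for }-\varepsilon\le t\le1.$$
On this segment, $\Delta(\nu_t)=t\Delta(\mu)$.

The marginal of $X_{\bar S}$ is the same under all $\nu_t$. For a value $z$ of positive probability, the conditional distribution of $Y$ given $z$ under $\nu_t$ is
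$$A_SK(z)+t\big(P(Y|z)-A_SK(z)\big),$$
and its support lies in that of $A_SK(z)$. Since $\phi(b+s,b)=O(s^2)$ for $b>0$, identity (1) gives $\mathfrak C_S(\nu_t)-\mathfrak O_S(\nu_t)=O(t^2)$. By P3 or P3⁺,
$$t\Delta(\mu)\ \ge\ \mathfrak O_S(\nu_t)-\mathfrak C_S(\nu_t)=O(t^2).$$
Letting $t\to0$ from both sides yields $\Delta(\mu)=0$. ∎

Thus feeding a cut arrow with the marginal of its source, which [6] motivates by a communication scenario, gives the only value compatible with the postulates. Combining the theorem with Example 2 gives the following.

**Corollary 3 (Incompatibility).** *No measure satisfies P1⁺, P2, P3⁺, P4 and P5.*

### 4.2. Properties of causal strength

In this subsection, $\mu$ is fixed, while $K$ and the range of $Y$ vary. We discard every value of a parent that has marginal probability zero, so that $\pi_S>0$.

For each value $z$ of $X_{\bar S}$ with positive probability, let $\nu_z=P(X_S|z)$. If some $\nu_z$ has a zero, set $\kappa_S=\infty$. Otherwise let $r_z=\pi_S/\nu_z$ and define
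$$J_z(t)=\sup_{\lambda\in\mathbb R}\Big\{\lambda t-\log\sum_x\nu_z(x)e^{\lambda r_z(x)}\Big\},\qquad
\kappa_S=1+\max_z\sup_{t>0,\ t\ne1}\frac{t-1-\log t}{J_z(t)}.$$

**Theorem 4 (Sharp comparison with observed influence).** *If all $\nu_z$ are strictly positive, then $\kappa_S$ is finite and is the least constant for which*
$$\mathfrak C_S\le\kappa_S\,\mathfrak O_S\qquad\text{for all }K,$$
*provided that $X_S$ is not constant. Otherwise, some $K$ has $\mathfrak O_S=0<\mathfrak C_S$. If $|r_z-1|\le\delta<1$ for all $z$, then $\kappa_S\le1+\delta^2/(1-\delta)$.*

For constant $X_S$, both sides of the inequality vanish.

*Proof.* Suppose that all $\nu_z$ are positive. We use the standard formula [5, Section 2.1.2]
$$J_z(t)=\min\Big\{D(Q\|\nu_z):\sum_xQ(x)r_z(x)=t\Big\},\tag{2}$$
where $Q$ ranges over distributions and $\min\emptyset=\infty$.

Fix $z$ and $y$. Put $w=K_y(\cdot,z)$ and $a=\sum\nu_zw$. If $a=0$, then $w=0$ and this pair contributes nothing. Otherwise let $Q=\nu_zw/a$ and $t=\sum Qr_z$, so that $A_SK_y(z)=at$. By (1), the pair contributes
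$$P(z)\,a\,D(Q\|\nu_z)\quad\text{to }\mathfrak O_S,\qquad P(z)\,a\,(t-1-\log t)\quad\text{to }\mathfrak C_S-\mathfrak O_S.$$
Applying (2) and summing proves the inequality.

For optimality, fix $z$ and $Q\neq\nu_z$. Let $Y$ be binary, with $K_1(\cdot,z)=\varepsilon Q/\nu_z$ and $K_1=0$ elsewhere. The value $y=1$ gives the two contributions above with $a=\varepsilon$, and $y=0$ contributes $O(\varepsilon^2)$ to each. Let $\varepsilon\to0$ and optimize over $z$ and $Q$.

Next, $J_z(t)=\infty$ unless $\min r_z\le t\le\max r_z$. On this interval,
$$t-1-\log t\le\frac{(t-1)^2}{2\min r_z},\qquad (t-1)^2\le2\|r_z-1\|_\infty^2\,J_z(t),$$
the second inequality following from (2) and Pinsker's inequality. This proves finiteness and the last assertion.

Finally, if $\nu_z(x)=0$, let $Y$ be the indicator of the parent value $(x,z)$. Then $\mathfrak O_S=0$ and $\mathfrak C_S=-P(z)\log(1-\pi_S(x))>0$. ∎

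We can now replace parts (c) and (d) of [6, Theorem 5] by exact statements. Let $S\subset T$ and write the parent values as $(x,v,z)=(x_S,x_{T\setminus S},x_{\bar T})$. Call $v$ *incomplete at $z$* if $\mu(x,v,z)=0$ for some $x$.

**Theorem 5 (Sets and subsets for dependent parents).** *Let $\emptyset\neq S\subset T$, with $X_{T\setminus S}$ not constant.*

*(a) Quantitative heredity. If $\kappa_S<\infty$, then $\mathfrak C_S\le\kappa_S\,\mathfrak C_T$ for all $K$.*

*(b) Monotonicity. We have $\mathfrak C_S\le\mathfrak C_T$ for all $K$ if and only if $\mu=\pi_S\otimes P(X_{\bar S})$.*

*(c) Heredity. Some $K$ has $\mathfrak C_T=0<\mathfrak C_S$ if and only if there are $z$ and distinct values $v,v'$, both incomplete at $z$, with $P(v,z)>0$.*

The proof is in Appendix A.1. The sufficiency in (b) is [6, Theorem 5(c)], and it is the case $\kappa_S=1$ of (a). By Theorem 4, weak dependence among the parents can violate monotonicity only to second order.

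**Remark 1 (The constant in (a)).** No smaller constant depending only on the family of distributions $\nu_z$ and on $\pi_S$ will do. Given a model, add parents $V_1=V_2$, uniform on $n$ values and independent of the old parents. Use $K$ when $v_1=v_2$, and $P(Y|x_{\bar S})$ otherwise. This changes neither that family nor $\mathfrak C_S$. If $T$ consists of $S$ and the two new arrows, then $\mathfrak C_T\le\mathfrak O_S+\log\frac n{n-1}$. Now let $n\to\infty$ and use Theorem 4.

## 5. Monotone measures of causal strength

### 5.1. Definition

By Theorem 2(a), a repair of heredity that retains P5 must leave single arrows unchanged. For a set of arrows, we charge each parent configuration with the subset whose removal does the most damage there.

**Definition 1 (Envelope).** A *reference rule* assigns to a nonempty ordered set $S$ and a function $w\ge0$ a function $R_Sw(x_{\bar S})$. It is computed from $w(\cdot,x_{\bar S})$ and the marginals of the sources, without regard to names. We require $R_S=A_S$ for $|S|=1$, and $R_Sw\ge5^{-|S|}A_Sw$ in general. The *envelope* of the rule is
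$$\mathfrak M_T=\mathbb E\max_{\emptyset\ne S\subseteq T}\ \sum_y\phi(K_y,R_SK_y).$$
The expectation is over $PA_Y$ and an independent, uniformly random ordering of the parents.

The simplest rule is $R_S=A_S$. It gives the *plain envelope* $\mathbb E\max_{S\subseteq T}D(K\|A_SK)$.

**Theorem 6 (Monotonicity for all distributions).** *Every envelope equals $\mathfrak C$ on single arrows and satisfies P0–P5, P3⁺ and P4⁺.*

*Proof.* On the support of $\mu$ we have $\pi_S(x_S)>0$ and $A_SK_y\ge\pi_S(x_S)K_y$, so $\mathfrak M_T$ is finite. Agreement with $\mathfrak C$ on single arrows is immediate and gives P1. The ordering induced on $T$ is uniform, so the envelope has pointwise form. This gives P2 and P5. Enlarging $T$ enlarges the maximum, which gives P4⁺ and P4. Keeping only the term $S=T$ and applying (1) gives P3⁺, hence P3 and P0. ∎

### 5.2. The price of monotonicity

By Corollary 3, envelopes violate P1⁺. We now determine how closely that postulate can be approached.

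**Definition 2 (Overshoot).** Let $\rho_d(C)$ be the least constant $\rho$ such that
$$C_T\le\rho\,I(X_1,\dots,X_d;Y)$$
in every star with $d$ arrows, where $T$ is the set of all arrows. If there is no such constant, put $\rho_d(C)=\infty$.

**Theorem 7 (Optimal overshoot).** *Let $\gamma=(1+\sqrt2)/2$.*

*(a) Every measure $C$ satisfying P2, P3⁺, P4⁺ and P5 has $\rho_d(C)\ge\gamma^d/8$ for all $d\ge1$.*

*(b) There is an envelope $\mathfrak M$ with $\rho_d(\mathfrak M)\le\gamma^d\,e^{O(\sqrt d)}$ as $d\to\infty$.*

The proof is in Appendices A.2–A.4. Part (a) uses only binary variables, while the bound in (b) is uniform over all finite ranges. Postulate P5 is essential in (a), since $\rho_d(\mathfrak O)=1$.

**Remark 2 (The plain envelope).** Write $I=I(X_1,\dots,X_d;Y)$. In a star, $\mathfrak C_S=\mathfrak O_S\le I$, so the plain envelope has $\rho_d\le2^d-1$. Its absolute excess is at most one bit per arrow. Indeed, each ratio $A_TK_Y/A_SK_Y$ has mean at most one under the joint distribution, so Jensen's inequality gives
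$$\mathfrak M_T\le I+\mathbb E\log\sum_{S\neq\emptyset}\frac{A_TK_Y}{A_SK_Y}\le I+d\log2 .$$
Exponential overshoot therefore concerns weak influences. The rule in Theorem 7(b) is designed to attain the optimal exponent, and we have not optimized its constants.

## 6. Conclusions

Together with averaging over independent randomizations, the postulates of [6] leave exactly one value for the strength of an arrow. Their versions for sets force $\mathfrak C$ and thereby exclude heredity. One can keep $\mathfrak C$, with Theorems 4 and 5 describing when sets control their subsets. Alternatively, one can pass to a monotone envelope, at an optimal worst-case factor of $((1+\sqrt2)/2)^{d+o(d)}$.

Our results concern variables with finite ranges. We have not determined the subexponential factor in Theorem 7.

## Appendix: Proofs

### A.1. Proof of Theorem 5

(a) By Theorem 4, the chain rule and (1),
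$$\mathfrak C_S\le\kappa_S\mathfrak O_S\le\kappa_S\mathfrak O_T\le\kappa_S\mathfrak C_T.$$

(b) If $\mu=\pi_S\otimes P(X_{\bar S})$, then $\kappa_S=1$. Otherwise $\nu_{z_0}\ne\pi_S$ for some value $z_0$ of $X_{\bar S}$ with positive probability. Choose $h(x_S)$ with $\sum\pi_Sh=0$ and $\sum\nu_{z_0}h=1$. Choose a function $g$ of one nonconstant source in $T\setminus S$, with mean zero and with value $1$ at $z_0$. Put
$$f=g-\lambda h\,\mathbf 1\{x_{\bar S}=z_0\}.$$
Then $A_Sf=g$ and $A_Tf=0$. For binary $Y$ with $K_1=\frac12+\varepsilon f$, Taylor expansion gives
$$\mathfrak C_T-\mathfrak C_S=2\varepsilon^2\,\mathbb E\big[f^2-(f-g)^2\big]+O(\varepsilon^3)=2\varepsilon^2\big(\mathbb Eg^2-2\lambda P(z_0)\big)+O(\varepsilon^3).$$
This is negative if we choose $\lambda$ large and then $\varepsilon$ small.

(c) Suppose that $\mu(x,v,z)=\mu(x',v',z)=0$, where $v\ne v'$ and $P(v,z)>0$. Let $Y$ be binary and put $K_1=\frac12$, except that
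$$K_1(x,v,z)=\frac12+\frac{\varepsilon}{\pi_T(x,v)},\qquad K_1(x',v',z)=\frac12-\frac{\varepsilon}{\pi_T(x',v')}$$
for a small $\varepsilon>0$. Then $A_TK_1=\frac12$, so $\mathfrak C_T=0$. But $A_SK_1(v,z)\ne\frac12$, so $\mathfrak C_S>0$.

Conversely, suppose that there are no such $z,v,v'$ and that $\mathfrak C_T=0$. For each $y$, the function $f=K_y-A_TK_y$ vanishes on the support of $\mu$ and satisfies $A_Tf=0$. Let $P(v,z)>0$. If $v$ is not incomplete at $z$, then $A_Sf(v,z)=0$. If it is, then no other value is, so $f(\cdot,v',z)=0$ for all $v'\ne v$. Now $A_Tf(z)=0$ again forces $A_Sf(v,z)=0$. Thus $A_SK=A_TK=K$ almost surely, and $\mathfrak C_S=0$. ∎

### A.2. Proof of Theorem 7(a)

Assume that $\rho=\rho_d(C)$ is finite. Let $X_1,\dots,X_d$ be roots that are fair bits, and let $|x|$ count the ones in $x\in\{0,1\}^d$. Put $b_m=\sum_{j\le m}\binom dj$, and fix $m\geq0$ with $k=2m+1\le d$.

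Consider the channel $W$ with binary output that emits $1$ with probability $\frac12+\varepsilon$ if $|x|\le m$, and $\frac12-\varepsilon$ otherwise. With $p=2^{-d}b_m$, its mutual information is
$$I_\varepsilon=8p(1-p)\varepsilon^2+o(\varepsilon^2).$$
The mutual information across a binary symmetric channel with fair input and error probability $\frac12-\varepsilon$ is $j_\varepsilon=2\varepsilon^2+o(\varepsilon^2)$.

For $h:\{0,1\}^d\to[0,1]$, introduce a binary child $Z$ of the $X_i$ with $P(Z=1|x)=h(x)$. Let $Y$ have parents $X_1,\dots,X_d,Z$. It is generated by $W$ if $Z=1$ and is a fair coin if $Z=0$. For $S\subseteq T=\{X_1\to Y,\dots,X_d\to Y\}$, write $c_S(h)$ for the strength of $S$.

By Lemma 1, $c_T$ is affine, $c_T(0)=0$ and $c_T(1)\le\rho I_\varepsilon$. Writing $\mathbf 1_x$ for the indicator of the point $x$, we obtain
$$\sum_xc_T(\mathbf 1_x)=c_T(1)\le\rho I_\varepsilon.\tag{3}$$

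Let $|x|=k$, and let $S$ consist of the arrows from the coordinates where $x$ equals one. Set the other $d-k$ roots to zero and delete them. Denote the strength of $S$ in the reduced model by $\tilde c(h')$, where $h':\{0,1\}^k\to[0,1]$ governs $Z$. Apply P4⁺, then apply P5 to these $d-k$ roots and keep only the term in which all are zero. This gives
$$c_T(\mathbf 1_x)\ge c_S(\mathbf 1_x)\ge2^{k-d}\,\tilde c(\mathbf 1_{1\cdots1}).$$

Since $k=2m+1$, the conditional of $Y$ in the reduced model is unchanged when all $k$ bits and $Y$ are flipped. Invariance under renaming gives $\tilde c(\mathbf 1_{1\cdots1})=\tilde c(\mathbf 1_{0\cdots0})$. By Lemma 1 and P3⁺,
$$\tilde c(\mathbf 1_{1\cdots1})=\tilde c\big(\tfrac12\mathbf 1_{0\cdots0}+\tfrac12\mathbf 1_{1\cdots1}\big)\ge2^{-k}j_\varepsilon.$$
Indeed, in the mixed model $P(Z=1)=2^{-k}$, and given $Z=1$ the input is uniform on the two constant strings.

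Hence $c_T(\mathbf 1_x)\ge2^{-d}j_\varepsilon$ whenever $|x|=k$. Inserting this in (3) and letting $\varepsilon\to0$ gives
$$\binom d{2m+1}\le4\rho\,b_m.$$
This also holds trivially when $2m+1>d$. Multiply by $s^{2m+1}$, where $0<s<1$, and sum over $m\ge0$:
$$\frac{(1+s)^d-(1-s)^d}2\le4\rho\,\frac{s\,(1+s^2)^d}{1-s^2}.$$
For $s=\sqrt2-1$, we have
$$1-s^2=2s,\qquad \frac{1+s}{1+s^2}=\gamma,\qquad\frac{1-s}{1+s^2}=\frac12 .$$
Therefore $\rho\ge(\gamma^d-2^{-d})/4\ge\gamma^d/8$. ∎

### A.3. A maximal inequality for medians

The optimal reference rule uses a kind of median, which we build one coordinate at a time. For $q\ge5$, put $c=\gamma e^{36/(q-1)}$. For a random variable $u\ge0$ on a finite probability space, let $Nu$ be the largest $\theta\ge0$ such that
$$\mathbb E\max(u,\theta)^q\le c\,\mathbb Eu^q.\tag{4}$$
Then $N0=0$. Moreover, $u\le v$ implies $Nu\le Nv$, because $\max(u,\theta)^q-cu^q$ is decreasing in $u$.

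**Lemma 8 (One coordinate).** *If $u,v\ge0$ and $u+v\ge1$, then $Nu+Nv\ge1$.*

*Proof.* Suppose not. Choose $\theta\in(0,1)$ with $Nu<\theta$ and $Nv<\bar\theta:=1-\theta$. Put
$$a=(u/\theta)^q,\qquad b=(v/\bar\theta)^q,\qquad \psi(t)=\max(t,1)-ct.$$
Then $\mathbb E\psi(a)>0$ and $\mathbb E\psi(b)>0$, while $\theta a^{1/q}+\bar\theta b^{1/q}\ge1$ pointwise.

Let $L=\log(1+\sqrt2)$, $\tau=2\theta-1$ and $\omega=e^{2L\tau}$. We obtain a contradiction by proving that, pointwise,
$$\omega\psi(a)+\psi(b)\le0.$$
At least one of $a,b$ is at least one, and the claim is clear if both are. Exchanging $(a,\theta)$ with $(b,\bar\theta)$ inverts $\omega$, so we may assume $a\ge1>b$. The claim then reads
$$\omega(c-1)a+cb\ge1.\tag{5}$$

Put $\alpha=\omega(\gamma-1)$. Let $\xi$ equal $\log(\theta/\alpha)$ with probability $\theta$ and $\log(\bar\theta/\gamma)$ with probability $\bar\theta$. Since $\gamma=e^L/2$ and $\gamma-1=e^{-L}/2$,
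$$\mathbb E\xi=\theta\log(2\theta)+\bar\theta\log(2\bar\theta)-L\tau^2=\sum_{n\ge1}\frac{\tau^{2n}}{2n(2n-1)}-L\tau^2\le(\log2-L)\tau^2\le0.$$
Both $|\log\alpha|$ and $|\log\gamma|$ are less than $4$, and $t\log^2t\le1$ on $(0,1)$. Hence $\xi\le4$ and $\mathbb E\xi^2\le36$.

Let $\eta=1/(q-1)\le\frac14$. The inequality $e^t\le1+t+t^2$, valid for $t\le1$, gives $\mathbb Ee^{\eta\xi}\le e^{36\eta^2}$. Hölder's inequality with exponents $q$ and $1+\eta$ now yields
$$1\le\big(\theta a^{1/q}+\bar\theta b^{1/q}\big)^q\le(\alpha a+\gamma b)\big(\mathbb Ee^{\eta\xi}\big)^{1/\eta}\le(\alpha a+\gamma b)\,e^{36\eta}.$$
Since $\gamma e^{36\eta}=c$ and $(\gamma-1)e^{36\eta}\le c-1$, this proves (5). ∎

Let $S$ be a nonempty ordered set of arrows, and take $q=5+\sqrt{|S|}$. Let $N_i$ apply $N$ to coordinate $i$, with distribution $P(X_i)$ and with the other coordinates fixed. Let $N_S$ be the composition of the $N_i$, $i\in S$, in the given order.

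Call a set $B$ of parent values *$S$-heavy at $x_{\bar S}$* if $N_S\mathbf 1_B(x_{\bar S})\ge\frac12$. Supersets of heavy sets are heavy, and the empty set is not heavy. By repeated use of Lemma 8, at least one of $B$ and its complement is heavy.

For $w\ge0$, define the *median* $m_Sw(x_{\bar S})$ as the largest $t$ for which $\{w\ge t\}$ is heavy. It is one of the values of $w(\cdot,x_{\bar S})$. For this $t$, the set $\{w>t\}$ is not heavy, so both $\{w\ge t\}$ and $\{w\le t\}$ are heavy.

**Lemma 9 (Maximal inequality).** *In a star with $d$ ordered arrows, let $w\ge0$ and let $\Phi\ge0$ be convex on $[0,\infty)$. Then*
$$\mathbb E\max_{S\ne\emptyset}\Phi(m_Sw)\le\beta_d\,\mathbb E\Phi(w),\qquad\beta_d=32\,d\,\gamma^de^{361\sqrt d}.$$

*Proof.* Fix a size $k\in\{1,\dots,d\}$ and the corresponding $q$ and $c$. The operators $M_iu=\max(u,N_iu)$ are monotone. By (4) and independence, $\mathbb E(M_iu)^q\le c\,\mathbb Eu^q$. For $|S|=k$, we thus have
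$$N_S\mathbf 1_B\le M_1\cdots M_d\mathbf 1_B,\qquad\mathbb E(N_S\mathbf 1_B)^q\le c^kP(B).$$
Apply Markov's inequality, directly in the first case and with a union bound in the second. The probability that $B$ is $S$-heavy at $X_{\bar S}$ for some $S$ of size $k$ is at most
$$2^q\min\Big\{c^d,\binom dkc^k\Big\}\,P(B).$$

We have $2^q\le32e^{\sqrt d}$ and $c\le\gamma e^{36/\sqrt k}$. If $k\ge d/100$, then $c^d\le\gamma^de^{360\sqrt d}$. If $k<d/100$, then
$$\binom dkc^k\le\Big(\frac{e\gamma d}k\Big)^ke^{36\sqrt k}\le(100e\gamma)^{d/100}e^{36\sqrt d}\le\gamma^de^{36\sqrt d}.$$
Summing over $k$, the probability that $B$ is heavy for some nonempty $S$ is at most $\beta_dP(B)$.

Suppose that a median $t$ satisfies $\Phi(t)>s$. By convexity, the set $B=\{\Phi(w)>s\}$ contains $\{w\ge t\}$ or $\{w\le t\}$, so it is heavy. Therefore
$$P\Big(\max_{S\neq\emptyset}\Phi(m_Sw)>s\Big)\le\beta_d\,P(\Phi(w)>s).$$
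Integrate over $s\ge0$. ∎

### A.4. Proof of Theorem 7(b)

For $|S|\ge2$, use the reference rule
$$R_Sw=\max\{m_Sw,\ 5^{-|S|}A_Sw\}.$$
It meets the requirements of Definition 1, and it does not depend on the number of other parents.

Let $\Phi(t)=\phi(t,1)$. Taylor's formula and convex duality give, for $t\ge0$ and $s\in\mathbb R$,
$$\Phi(t)\ge\frac{(t-1)^2}{2\max(t,1)},\qquad ts\le\Phi(t)+e^s-1.\tag{6}$$
In particular, $\Phi\ge\frac18$ on $[0,\frac12]$.

*A pointwise bound.* Let $a,m,b\ge0$, with $a=0$ if $b=0$. Let $5^{-d}\le\delta\le1$ and $r=\max(m,\delta b)$. We claim that
$$\phi(a,r)\le4d\,\Phi(a)+48d\,\Phi(m)+4\delta\,\Phi(b)+2^{-d}\,\frac ab\,\mathbf 1\{0<b<\tfrac12\},\tag{7}$$
where the last term is zero if $b=0$. For $r>0$, we use the identity $\phi(a,r)=\Phi(a)-a\log r+r-1$.

Suppose that $r\ge\frac12$. Then (6), with $s=-\log r$, gives
$$\phi(a,r)\le2\Phi(a)+\frac{(r-1)^2}r\le2\Phi(a)+4\Phi(r).$$
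If $r=m$ or $r\le1$, then $\Phi(r)\le\Phi(m)$. Otherwise $r=\delta b>1$, and $\Phi(r)\le\Phi(\delta b+1-\delta)\le\delta\Phi(b)$. This proves (7) in this case.

Suppose that $r<\frac12$. If $a=0$, then $\phi(a,r)=r\le\Phi(a)$. If $a>0$, then $b>0$ and $\phi(a,r)\le\Phi(a)+a\log(1/r)$, where
$$\log\frac1r\le d\log10+\log\frac{2^{-d}}b\le3d+\frac{2^{-d}}b\,\mathbf 1\{b<\tfrac12\}.$$
Since $m<\frac12$, inequality (6) with $s=1$ gives $a\le\Phi(a)+2\le\Phi(a)+16\Phi(m)$. Using this in the term $3da$ proves (7).

*Summation.* Consider a star with $d$ arrows, fix an ordering, and let $w\ge0$ have $\mathbb Ew=1$. Put $H=\mathbb E\Phi(w)$. Since $A_Sw=\mathbb E[w|X_{\bar S}]$, Jensen's inequality gives $\mathbb E\Phi(A_Sw)\le H$, and
$$\mathbb E\Big[\frac w{A_Sw}\,\mathbf 1\{0<A_Sw<\tfrac12\}\Big]\le P\big(A_Sw<\tfrac12\big)\le8H.$$
Almost surely, (7) applies with $a=w$, $m=m_Sw$, $b=A_Sw$ and $\delta=5^{-|S|}$. Bound the maximum of the second term by Lemma 9, and the maxima of the last two terms by sums over $S$. This yields
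$$\mathbb E\max_{|S|\ge2}\phi(w,R_Sw)\le\Lambda_d\,\mathbb E\phi(w,\mathbb Ew),\qquad\Lambda_d=4d+48d\,\beta_d+4\,(6/5)^d+8.\tag{8}$$
By homogeneity, (8) holds whenever $\mathbb Ew>0$. If $\mathbb Ew=0$, Lemma 9 applied to the identity function shows that all medians vanish almost surely, so both sides are zero.

Apply (8) to each $w=K_y$, and note that
$$\sum_y\mathbb E\phi(K_y,\mathbb EK_y)=I(X_1,\dots,X_d;Y).$$
Each of the $d$ single arrows contributes at most this mutual information, because $\mathfrak C_S=\mathfrak O_S$ in a star. Averaging over orderings and using $6/5<\gamma$, we conclude that
$$\rho_d(\mathfrak M)\le d+\Lambda_d=\gamma^de^{O(\sqrt d)}.\qquad∎$$
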